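\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Prediction Error Bound\\ for the Denoised IPW-Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guan, Fujita, Sueishi, and Yasui (2025) bounded the prediction error of the denoised IPW-Lasso, an estimator of conditional average treatment effects in randomized experiments. We give a short, self-contained proof of their theorem under the same assumptions. The error made in the denoising step is a linear combination of three conditionally centered vectors, so it is negligible as soon as two least squares coefficients are consistent. This observation replaces both technical lemmas of the original proof. The one maximal inequality that we need follows from Taylor's theorem. The argument also halves the error bound and the leading term of the failure probability. We correct one sign in the original statement and show by example that the correction is necessary in finite samples.

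\medskip
\noindent\textbf{Keywords}: Conditional Average Treatment Effect; Cross-Fitting; Lasso
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a randomized experiment, the conditional average treatment effect (CATE) can be estimated by regressing an inverse probability weighted (IPW) outcome on the covariates. The weighted outcome has the correct conditional mean but often a large variance. The denoised IPW (DIPW)-Lasso of \citet{guan2025} removes part of this variance by a preliminary regression on two auxiliary variables, one of which is learned by cross-fitting, and then applies the Lasso \citep{tibshirani1996} to the residual. The main result of that paper, its Theorem 3.2, says that the prediction error bound is governed by the reduced noise level. The learner may converge arbitrarily slowly.

The difficulty is to show that estimating the denoising term has a negligible effect on the Lasso score, uniformly over all covariates. The original proof splits this effect into two expressions involving a random projection matrix and devotes a lemma to each. The lemmas factor these expressions into products of matrix norms and bound five random matrices and vectors in turn, with the help of Nemirovski's moment inequality.

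We show that the splitting can be avoided. Taken as a whole, the denoising error equals
\[
(\alpha_1-\hat\alpha_1)Z^1+(\alpha_2-\hat\alpha_2)Z^2-\hat\alpha_2D,
\]
where $Z^1$ and $Z^2$ are the limiting auxiliary regressors, $D$ is the weighted error of the learner, and $\hat\alpha_j$ and $\alpha_j$ are the sample and population coefficients of the preliminary regression. The coefficients are scalars, so they factor out of any norm, however they depend on the data. The high-dimensional part of the proof then involves no projection, and the least squares part is a consistency statement in two dimensions. The resulting argument takes about a page, including a proof of the maximal inequality.

Our statement departs from the printed one in one respect besides its better constants. The exceptional probability in \citet{guan2025} is defined with a plus sign where their own basic inequality has a minus sign. We prove the theorem with the minus sign for every sample size, and with the plus sign for all large sample sizes. With the plus sign it can fail in small samples (Remark~\ref{rem:sign}).

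\subsection{Related Literature}

The closest work is \citet{guan2025}, which contains the only earlier proof of the theorem known to us. We keep its reduction to a bound on the score and its device of conditioning on the training sample one fold at a time, which is standard for cross-fitting \citep{chernozhukov2018}.

That estimated adjustment coefficients need only be consistent is a familiar principle in the analysis of experiments; see \citet{lin2013} and, for cross-fitted predictions, \citet{guo2021}. \citet[Theorem 4.3]{guan2026} applies it to denoised IPW scores in order to estimate a rank-weighted average treatment effect. That theorem concerns a scalar statistic under fourth moment conditions. We apply the same principle to the maximum of a high-dimensional score under second moment conditions.

Neither of our two auxiliary inequalities is new. Bounding a random sum by telescoping a smooth substitute for the norm is Nemirovski's method; see \citet[Section 2]{duembgen2010}. Our substitute is the exponential weights potential of online learning \citep{cesabianchi2006}. Related arguments are given by \citet{kakade2008} for Rademacher averages and by \citet{rakhlin2017} for martingales. For Lasso prediction bounds of the form \eqref{eq:lasso} below, see \citet{lederer2019}.

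\subsection{Plan of Paper}

Section~\ref{sec:methodology} recalls the model and the estimator. Section~\ref{sec:results} derives two deterministic facts and states the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the probabilistic argument and the example concerning the sign.

\section{Methodology}
\label{sec:methodology}

The model and the estimator in this section are those of \citet{guan2025}.

\subsection{Setup and Notation}

The observations $(Y_i,T_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed. Here $T_i\in\{0,1\}$ is the treatment, $Y_i=Y_i(T_i)$ is the realized potential outcome, and $X_i\in\mathbb{R}^p$ has distribution $F$. The CATE is linear:
\[
E[Y_i(1)-Y_i(0)\mid X_i]=X_i'\beta .
\]
We do not require $\beta$ to be sparse or $p$ to be small. Dropping the index $i$ stacks the observations, so that, for example, $X$ is the $n\times p$ matrix with rows $X_i'$.

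\begin{assumption}\label{as:unconf}
Given $X_i$, the treatment $T_i$ is independent of $(Y_i(1),Y_i(0))$.
\end{assumption}

\begin{assumption}\label{as:overlap}
The known function $\pi(x)=P(T_i=1\mid X_i=x)$ takes values in $(\xi,1-\xi)$ for some $\xi>0$.
\end{assumption}

\subsection{IPW Transformation}

Define the weight, the weighted outcome, and its error by
\[
W_i=\frac{T_i}{\pi(X_i)}-\frac{1-T_i}{1-\pi(X_i)},\qquad V_i=Y_iW_i,\qquad e_i=V_i-X_i'\beta .
\]
Assumptions~\ref{as:unconf} and~\ref{as:overlap} are used only through their immediate consequences
\begin{equation}\label{eq:centered}
|W_i|\le 1/\xi,\qquad E[W_i\mid X_i]=0,\qquad E[e_i\mid X_i]=0 .
\end{equation}

\subsection{DIPW-Lasso}

Partition the indices into $K$ equal folds $I_1,\dots,I_K$, independently of the data. After relabeling the observations, we may regard the folds as fixed. Let $\widehat B_k$ be a function fitted to the observations outside $I_k$, and put $\hat Z_i=(W_i,\widehat B_k(X_i)W_i)'$ for $i\in I_k$.

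Let $\hat\gamma=(\hat\alpha_1,\hat\alpha_2)'$ be a least squares coefficient of $V$ on $\hat Z$. Thus $\hat Z\hat\gamma=P_{\hat Z}V$, where $P_{\hat Z}$ is the orthogonal projection onto the column space of $\hat Z$. With the residual $\widehat Y^*=V-\hat Z\hat\gamma$, the DIPW-Lasso \citep[Algorithm 2]{guan2025} is
\[
\hat\beta\in\operatorname*{arg\,min}_{b\in\mathbb{R}^p}\left\{\frac1{2n}\|\widehat Y^*-Xb\|_2^2+\lambda\|b\|_1\right\}.
\]

\section{Theoretical Results}
\label{sec:results}

\subsection{Key Inequality for the Lasso}

Call $g=X'(\widehat Y^*-X\beta)/n$ the score. The first-order condition for $\hat\beta$ reads $X'(\widehat Y^*-X\hat\beta)/n=\lambda z$, where $\|z\|_\infty\le1$ and $z'\hat\beta=\|\hat\beta\|_1$. Subtracting gives $X'X(\hat\beta-\beta)/n=g-\lambda z$. If $\|g\|_\infty\le\lambda$, then $(g-\lambda z)'\hat\beta\le0$ and $\|g-\lambda z\|_\infty\le2\lambda$, so
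\begin{equation}\label{eq:lasso}
\frac1n\|X\hat\beta-X\beta\|_2^2=(g-\lambda z)'(\hat\beta-\beta)\le2\lambda\|\beta\|_1 .
\end{equation}
It therefore suffices to bound the score.

\subsection{Prediction Error Bound}

The next four conditions are Assumptions 3.1--3.4 of \citet{guan2025}.

\begin{assumption}\label{as:bounded}
$\|X_i\|_\infty\le C$ for a constant $C>0$.
\end{assumption}

\begin{assumption}\label{as:moment}
$E[e_i^2]<\infty$.
\end{assumption}

\begin{assumption}\label{as:learner}
There is a function $B$ with $E\int(\widehat B_k-B)^2\,dF\to0$ for each $k$.
\end{assumption}

\begin{assumption}\label{as:rank}
For $Z_i=(W_i,B(X_i)W_i)'$, the matrix $E[Z_iZ_i']$ exists and is invertible.
\end{assumption}

As in the original paper, $C$, $\xi$, $K$, and the law of $(V_i,Z_i)$ do not vary with $n$. The dimension $p$ may grow at any rate. Since $X_i'\beta$ is bounded, $V_i$ is square integrable, and we may define
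\[
\gamma=(\alpha_1,\alpha_2)'=E[Z_iZ_i']^{-1}E[Z_iV_i],\qquad Y_i^*=V_i-Z_i'\gamma,\qquad u_i=Y_i^*-X_i'\beta .
\]
By \eqref{eq:centered}, both $Z_i$ and $u_i=e_i-Z_i'\gamma$ have mean zero given $X_i$. The reduced noise level is $\sigma_u=(E[u_i^2])^{1/2}$.

Let $Z^1$ and $Z^2$ be the columns of $Z$. The columns of $\hat Z$ are then $Z^1$ and $Z^2+D$, where
\[
D_i=W_i\bigl(\widehat B_k(X_i)-B(X_i)\bigr),\qquad i\in I_k .
\]
Since $V=X\beta+Z\gamma+u$, we have $\widehat Y^*-X\beta=u+R$ with
\begin{equation}\label{eq:identity}
R=Z\gamma-P_{\hat Z}V=(\alpha_1-\hat\alpha_1)Z^1+(\alpha_2-\hat\alpha_2)Z^2-\hat\alpha_2D .
\end{equation}
The proof of the following theorem applies the triangle inequality to this identity.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:unconf}, \ref{as:overlap}, and \ref{as:bounded}--\ref{as:rank} hold, and write $r_n=\sqrt{\log(2p)/n}$. Fix $\eta\in(0,1)$ and $\epsilon>0$, take $\lambda\ge(\sqrt8\,C\sigma_u/\eta+\epsilon)\,r_n$, and set
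\[
\delta_n^{\pm}=P\left(\left\|\frac1nX'(Z-P_{\hat Z}Z)\gamma\pm\frac1nX'P_{\hat Z}Y^*\right\|_\infty\ge\epsilon r_n\right).
\]
Then, for every $n$,
\begin{equation}\label{eq:main}
P\left(\frac1n\|X\hat\beta-X\beta\|_2^2\le2\lambda\|\beta\|_1\right)\ge1-\frac\eta2-\delta_n^- ,
\end{equation}
and both $\delta_n^-$ and $\delta_n^+$ tend to zero as $n\to\infty$.
\end{theorem}

In particular, the prediction error is at most $4\lambda\|\beta\|_1$ with probability at least $1-\eta-\delta_n^-$. This is Theorem 3.2 of \citet{guan2025}, with the following correction.

\begin{remark}\label{rem:sign}
The original theorem is printed with $\delta_n^+$. Inequality (15) of that paper has the correct minus sign, which becomes a plus sign in the last display of its proof. Theorem~\ref{thm:main} yields the printed version as soon as $\delta_n^-\le\eta/2$, and hence for all large $n$. Appendix~\ref{app:sign} shows that the printed version does not hold for every $n$.
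\end{remark}

\begin{remark}
The proof also allows the law of $(V_i,Z_i)$ to vary with $n$, provided that $V_i^2+\|Z_i\|_2^2$ is uniformly integrable and the smallest eigenvalue of $E[Z_iZ_i']$ stays away from zero. These conditions preserve the weak law of large numbers and keep the second moments, $E[Z_iZ_i']^{-1}$, and $\gamma$ bounded.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The guarantee for the DIPW-Lasso rests on two facts. Randomization makes the weight times any function of the covariates conditionally centered, and the two denoising coefficients are consistent. Identity \eqref{eq:identity} lets us use these facts separately. The dimension $p$ enters only through the first, which explains why the learner needs no rate of convergence, however fast $p$ grows.

\appendix
\section{Appendix}

\subsection{A Maximal Inequality}

We measure a vector $v\in\mathbb{R}^n$ by the random seminorm
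\[
N(v)=\frac{\|X'v\|_\infty}{nr_n}=\frac{\|X'v\|_\infty}{\sqrt{n\log(2p)}} .
\]

\begin{lemma}\label{lem:max}
Let Assumption~\ref{as:bounded} hold. If $E\|v\|_2^2<\infty$ and $X_1v_1,\dots,X_nv_n$ are martingale differences, then
\[
E[N(v)]\le\sqrt2\,C\left(E\|v\|_2^2/n\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(x)=\log\sum_{j=1}^p(e^{x_j}+e^{-x_j})$, so that $\Phi(x)\ge\|x\|_\infty$ and $\Phi(0)=\log(2p)$. At any point, the first and second derivatives of $\Phi$ in a direction $h$ are the mean and variance of a probability distribution on the numbers $\pm h_j$. They are thus bounded by $\|h\|_\infty$ and $\|h\|_\infty^2$, and Taylor's theorem gives
\[
\Phi(x+h)\le\Phi(x)+\nabla\Phi(x)'h+\tfrac12\|h\|_\infty^2 .
\]
For $t>0$, take $x=t\sum_{l<i}X_lv_l$ and $h=tX_iv_i$. The linear term has mean zero. Taking expectations and summing over $i$, we find
\[
t\,E\|X'v\|_\infty\le E[\Phi(tX'v)]\le\log(2p)+\tfrac12t^2C^2E\|v\|_2^2 .
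\]
Divide by $t$ and take the infimum over $t>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eq:centered} and Assumption~\ref{as:learner},
\begin{equation}\label{eq:D}
E\|D\|_2^2/n\le\xi^{-2}\max_kE\int(\widehat B_k-B)^2\,dF\to0 .
\end{equation}

\textit{Step 1: The vectors.}
For $v=u$, $Z^1$, or $Z^2$, the terms $X_iv_i$ are independent and centered. Let $D^k$ be $D$ with its entries outside $I_k$ set to zero. Given $\widehat B_k$, the terms $X_iD_i^k$ are also independent and centered, because $\widehat B_k$ is independent of the observations in $I_k$ and $E[W_i\mid X_i]=0$. In each case the terms are martingale differences. Lemma~\ref{lem:max} and \eqref{eq:D} give
\begin{equation}\label{eq:vectors}
E[N(u)]\le\sqrt2\,C\sigma_u,\qquad N(Z^j)=O_p(1),\qquad N(D)\le\sum_{k=1}^KN(D^k)=o_p(1).
\end{equation}

\textit{Step 2: The coefficients.}
By the law of large numbers, the Gram matrix of the three vectors $Z^1,Z^2,V$, divided by $n$, converges in probability to its mean. In particular, these vectors have Euclidean length $O_p(\sqrt n)$, while $\|D\|_2=o_p(\sqrt n)$ by \eqref{eq:D}. By the Cauchy--Schwarz inequality, adding $D$ to $Z^2$ does not change the limit. Hence $\hat Z'\hat Z$ is invertible with probability tending to one, and
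\[
\hat\gamma=(\hat Z'\hat Z/n)^{-1}(\hat Z'V/n)\xrightarrow{\,p\,}E[Z_iZ_i']^{-1}E[Z_iV_i]=\gamma .
\]

\textit{Step 3: The remainder.}
By \eqref{eq:identity}, \eqref{eq:vectors}, and Step 2,
\[
N(R)\le|\alpha_1-\hat\alpha_1|\,N(Z^1)+|\alpha_2-\hat\alpha_2|\,N(Z^2)+|\hat\alpha_2|\,N(D)=o_p(1).
\]
Since $V=Z\gamma+Y^*$, we have $R=(Z-P_{\hat Z}Z)\gamma-P_{\hat Z}Y^*$, and so $\delta_n^-=P(N(R)\ge\epsilon)\to0$. For the other sign, keep $\hat Z$ and replace $V$ by $Z\gamma-Y^*$ in \eqref{eq:identity} and Step 2. The population coefficient is still $\gamma$, because $E[Z_iY_i^*]=0$, so the same argument gives $\delta_n^+\to0$.

\textit{Step 4: The error bound.}
By \eqref{eq:vectors} and Markov's inequality, $N(u)>\sqrt8\,C\sigma_u/\eta$ with probability at most $\eta/2$. (If $\sigma_u=0$, then $u=0$ almost surely.) Outside an event of probability at most $\eta/2+\delta_n^-$, the score therefore satisfies
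\[
\|g\|_\infty=r_nN(u+R)\le r_n\left(\sqrt8\,C\sigma_u/\eta+\epsilon\right)\le\lambda .
\]
Now \eqref{eq:main} follows from \eqref{eq:lasso}.
\end{proof}

\subsection{Example for Remark~\ref{rem:sign}}
\label{app:sign}

This example plays no part in the proof above. It shows that the bound $4\lambda\|\beta\|_1$ need not hold with probability $1-\eta-\delta_n^+$.

Let $p=1$, let $X_i$ be uniform on $\{1,2,3\}$, and let the propensity score be the constant $\pi=0.99$. Set
\[
Y_i(1)=-5\pi X_i,\qquad Y_i(0)=-(1+5\pi)X_i,\qquad B(x)=x .
\]
Then $\beta=1$ and $V_i=X_i-6\pi X_iW_i$, so $\gamma=(0,-6\pi)'$, $Y^*=X$, and $\sigma_u=0$. Let the learner return $(x-2)^2$ when trained on two observations and $x$ when trained on more. All the assumptions hold. Take $n=K=3$, $\eta=0.1$, $\lambda=0.2$, and $\epsilon=\lambda/r_3$.

With probability $\pi^3>0.97$, all three units are treated. In that case $Z\gamma=-6X$ and $V=-5X$, so
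\[
X'\widehat Y^*=-5X'(I-P_{\hat Z})X\le0 .
\]
This forces $\hat\beta\le0$, and the prediction error is at least $1$. The bound $4\lambda\|\beta\|_1=0.8$ thus holds with probability less than $0.03$.

With probability $2\pi^3/9>0.21$, all three units are treated and $X$ is a permutation of $(1,2,3)'$. The vector with entries $X_i-2$ is then orthogonal to both columns of $\hat Z$, so $P_{\hat Z}X=(2,2,2)'$ and
\[
X'(Z-P_{\hat Z}Z)\gamma+X'P_{\hat Z}Y^*=-6(14-12)+12=0 .
\]
Hence $\delta_3^+<0.79$, and $1-\eta-\delta_3^+>0.11$ exceeds the probability that the bound holds.

\end{document}
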